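\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Params}{\mathrm{Params}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fdom}{\mathbf{F}^{dom}}
\newcommand{\Fall}{\mathbf{F}^{all}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}}

\title{A Short Proof of Global Optimality\\ in Crowdsourcing Quality Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the joint maximum likelihood estimation of true answers and worker error rates when each of $n$ yes/no tasks is answered by $m$ identical workers. The main theorem of Das Sarma, Parameswaran and Widom reduces the search to $m+2$ \emph{dominance-consistent} mappings from tasks to answers. Their proof repairs a given mapping one inconsistency at a time.

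We give a proof that needs one step and a few lines: of two sequences, one decreases and the other increases, so they cross at most once. Its only other ingredient is the inequality of arithmetic and geometric means. A rescaling then removes the original hypothesis that error rates are at most $1/2$. We also show that the equality printed in the original theorem can fail, because the $m+2$ mappings sometimes do strictly \emph{better} than it says, and we determine exactly when it holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Labels collected from a crowd are noisy, and the amount of noise is rarely known beforehand. The true labels and the error rates of the workers must therefore be estimated together. Das Sarma, Parameswaran and Widom~\cite{DPW} showed that, for yes/no questions and identical workers, the most likely estimate can be found by trying each possible threshold on the number of ``yes'' responses.

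The following example contains the whole reason. Say a retailer shows each of $1000$ photos to three workers and asks whether it is blurry. There are $2^{1000}$ ways to label the photos. Take any one of them, and suppose it gives the workers a false positive rate of $0.1$ and a false negative rate of $0.3$. At these rates, each photo contributes one of the following factors to the likelihood.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Number of ``no'' responses & 0 & 1 & 2 & 3\\ \hline\hline
Factor if labeled blurry & \bf 0.343 & \bf 0.147 & 0.063 & 0.027\\ \hline
Factor if labeled sharp & 0.001 & 0.009 & \bf 0.081 & \bf 0.729\\ \hline
\end{tabular}
\end{center}
Give every photo the label with the larger factor. This cannot lower the likelihood, and neither can re-estimating the error rates afterwards. The first row falls and the second row rises, so the new labeling is a threshold rule.

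Our contributions are the following.
\begin{itemize}
\item We turn this observation into a complete proof of the optimality guarantee in \cite[Theorem~3.1]{DPW}. The original guarantee compares thresholds with \emph{reasonable} mappings, those whose error rates are at most $1/2$. We prove it first, and then extend it to all mappings (Section~\ref{sec:proof}).
\item We correct the statement. The original is printed as an equality, one direction of which rests on the remark that every threshold mapping is reasonable. Both the remark and the equality are false for some inputs. We prove the equality on every input for which it is true, and we show that it becomes true on all inputs if ``reasonable'' means that the two error rates sum to at most $1$ (Section~\ref{sec:reasonable}).
\item We note that the same proof handles restricted error rates and unequal numbers of responses (Section~\ref{sec:ext}).
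\end{itemize}

\subsection{Related Literature}

Joint estimation of labels and error rates goes back to Dawid and Skene~\cite{DS}. Two lines of work give proofs of threshold optimality.

\paragraph{Exchange arguments.}
The proof in~\cite{DPW} swaps the values of two misordered items and recomputes the error rates, which leads to an inequality between expressions of the form $a^a(c-a)^{c-a}$. A second kind of move handles items that have equal responses but different values, and the two moves are iterated. Our statements about this work refer to the arXiv version; we have not compared it with the later conference version~\cite{DPW16}.

\paragraph{Optimal partitions of a line.}
That optimal clusters of scalar data are intervals is classical. Fisher~\cite{Fisher} proved it for squared error. Breiman et al.~\cite{CART} and Burshtein et al.~\cite{BDKN} treated concave impurity measures, and Kurkoski and Yagi~\cite{KY} applied the latter result to channel quantization. The negative log-likelihood of a mapping is an entropy impurity, so the unrestricted form of our theorem can also be deduced from this literature. We do not claim that fact as new.

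The closest argument we know is that of Nielsen and Nock~\cite{NN}. They fix the parameters of a mixture and assign each point to its best component. They obtain intervals from the connectedness of Bregman Voronoi cells, and they point out that singly crossing densities suffice. We use the same reassignment step, which is familiar from Lloyd's algorithm~\cite{Lloyd} and classification EM~\cite{CG}. In our setting, the shortest form of their argument computes a log-likelihood ratio and checks the sign of its slope, as in the theory of monotone likelihood ratios~\cite{KR}. It must treat error rates of $0$ or $1$ separately, and such rates do occur at optima.

\paragraph{Summary.}
Reassignment removes the two exchange moves and the iteration of~\cite{DPW}. Our further simplification is that, for reasonable mappings, the two likelihoods are \emph{separately} monotone, in opposite directions. The single crossing is then visible by inspection, with no ratio, logarithm, convexity argument or boundary case. None of the cited results is used in our proofs.

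\section{Preliminaries}
\label{sec:prelim}

We keep the model and most of the notation of~\cite{DPW}. Throughout, $0^0=1$.

\paragraph{Items and Response Sets.}
Each item $I$ in a finite nonempty set $\mathbf{I}$ receives $m\ge1$ responses from $\{0,1\}$. We write $M(I)=(m-j,j)$ if $j$ of them are ``0'', and we call this number $j(I)$. The collection of all responses is $M$.

\paragraph{Modeling Worker Errors.}
Responses are independent. A response to an item of true value $v\in\{0,1\}$ is wrong with probability $e_v\in[0,1]$. A given sequence of responses containing $j$ zeros therefore has probability
\[
A(j)=(1-e_1)^{m-j}\,e_1^{\,j}\quad\text{if } v=1,
\qquad
B(j)=e_0^{\,m-j}\,(1-e_0)^{j}\quad\text{if } v=0 .
\]

\paragraph{Mapping and Likelihood.}
A \emph{mapping} is a function $f:\mathbf{I}\to\{0,1\}$, and $\Fall$ is the set of all mappings. The likelihood of a mapping together with error rates is
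\[
\Pr(M|f,e_0,e_1)=\prod_{I:\,f(I)=1}A(j(I))\ \prod_{I:\,f(I)=0}B(j(I)).
\]

\begin{problem}[Maximum Likelihood Problem]
\label{prob:ml}
Given $M$, maximize $\Pr(M|f,e_0,e_1)$ over $f$, $e_0$ and $e_1$.
\end{problem}

\section{Filtering Problem}

We define the likelihood of a mapping in Section~\ref{sec:formal}, recall the algorithm in Section~\ref{sec:algo}, and prove it optimal in Sections~\ref{sec:proof} and~\ref{sec:params}. Section~\ref{sec:reasonable} concerns the printed equality and is not needed for the proof.

\subsection{Formalization}
\label{sec:formal}

Given $f$, consider the responses to the items that $f$ maps to $v$. Let $a_v$ of them differ from $v$ and let $b_v$ of them equal $v$. We write $\Params(f,M)$ for the pair of observed error rates $a_v/(a_v+b_v)$, $v=0,1$. If no item is mapped to $v$, that rate does not affect the likelihood, and we set it to $0$. The \emph{likelihood of the mapping} $f$ is
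\[
\Pr(M|f)=\Pr(M|f,\Params(f,M)).
\]
No other error rates give $f$ a higher likelihood. We prove this standard fact as Lemma~\ref{lem:params}.

\subsection{Globally Optimal Algorithm}
\label{sec:algo}

\begin{definition}[Dominance-consistent mapping]
For a cut-point $c\in\{0,\ldots,m+1\}$, let $f^c(I)=1$ if $j(I)<c$, and $f^c(I)=0$ otherwise. The set of these mappings is $\Fdom$.
\end{definition}

The cut-point algorithm of~\cite{DPW} evaluates $\Pr(M|f^c)$ for each $c$ and returns a best $f^c$ along with $\Params(f^c,M)$.

\subsection{Proof of Correctness}
\label{sec:proof}

\paragraph{Reasonable Mappings.}
A mapping is \emph{reasonable} if both rates in $\Params(f,M)$ are at most $1/2$. Let $\F$ be the set of reasonable mappings. It is nonempty, since it contains one of the two constant mappings. Part (a) below is the guarantee of~\cite{DPW}, and part (b) strengthens it.

\begin{theorem}[Maximum Likelihood]
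\label{thm:main}
Let $M$ be any response set.
\begin{enumerate}
\item[(a)] For every reasonable mapping $f$, there is a cut-point $c$ with $\Pr(M|f)\le\Pr(M|f^c)$.
\item[(b)] The same holds for every mapping $f$, reasonable or not.
\end{enumerate}
Consequently,
\begin{equation}
\label{eq:main}
\max_{f\in\Fdom}\Pr(M|f)\;=\;\max_{f\in\Fall}\Pr(M|f)\;\ge\;\max_{f\in\F}\Pr(M|f),
\end{equation}
and all three maxima coincide whenever $\Fdom\subseteq\F$.
\end{theorem}

\begin{proof}
(a) Let $(e_0,e_1)=\Params(f,M)$. Since $e_1\le1-e_1$, the sequence $A(j)$ is nonincreasing. Since $e_0\le1-e_0$, the sequence $B(j)$ is nondecreasing. So there is a cut-point $c$ such that $A(j)\ge B(j)$ exactly when $j<c$. The mapping $f^c$ gives every item the larger of its two possible factors, and therefore
\begin{equation}
\label{eq:chain}
\Pr(M|f)=\Pr(M|f,e_0,e_1)\le\Pr(M|f^c,e_0,e_1)\le\Pr(M|f^c),
\end{equation}
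where the last step is Lemma~\ref{lem:params}. This proves (a).

\smallskip
(b) Again let $(e_0,e_1)=\Params(f,M)$. Replacing $(f,e_0,e_1)$ by $(1-f,\,1-e_1,\,1-e_0)$ only exchanges the names of the two values and preserves the likelihood. We may thus assume $e_0\le1-e_1$. If $e_0=1-e_1$, then $A=B$, and \eqref{eq:chain} holds for any $c$. Otherwise choose $r$ with $e_0<r<1-e_1$, and divide $A(j)$ and $B(j)$ by the positive number $r^{m-j}(1-r)^j$. This does not change which is larger, and it gives
\[
\Big(\frac{1-e_1}{r}\Big)^{m-j}\Big(\frac{e_1}{1-r}\Big)^{j}
\qquad\text{and}\qquad
\Big(\frac{e_0}{r}\Big)^{m-j}\Big(\frac{1-e_0}{1-r}\Big)^{j}.
\]
From left to right, the four bases are $>1$, $<1$, $<1$ and $>1$. So the first sequence is nonincreasing and the second is nondecreasing, and \eqref{eq:chain} follows as in (a).

\smallskip
The final assertions follow because $\Fdom$ and $\F$ are subsets of $\Fall$.
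\end{proof}

\subsection{Calculating error rates from mappings}
\label{sec:params}

It remains to justify the last step of \eqref{eq:chain}. The same lemma shows that the middle term of \eqref{eq:main} is the optimum of Problem~\ref{prob:ml}.

\begin{lemma}[Best error rates]
\label{lem:params}
For every mapping $f$ and all $e_0,e_1\in[0,1]$, we have $\Pr(M|f,e_0,e_1)\le\Pr(M|f)$. Equality forces $e_v=a_v/(a_v+b_v)$ for each value $v$ that $f$ takes.
\end{lemma}

\begin{proof}
The likelihood is $\prod_v e_v^{a_v}(1-e_v)^{b_v}$, taken over the values $v$ of $f$. So it suffices to show that $t^a(1-t)^b$, with $a+b>0$, has its unique maximum on $[0,1]$ at $s=a/(a+b)$. This is clear if $a=0$ or $b=0$. Otherwise, take $a$ copies of $t/s$ and $b$ copies of $(1-t)/(1-s)$. Their arithmetic mean is $t+(1-t)=1$. By the inequality of arithmetic and geometric means, their product is at most $1$, with equality only if $t=s$.
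\end{proof}

\subsection{When the best mapping is reasonable}
\label{sec:reasonable}

Theorem~3.1 of~\cite{DPW} is printed as
\begin{equation}
\label{eq:printed}
\max_{f\in\Fdom}\Pr(M|f)=\max_{f\in\F}\Pr(M|f).
\end{equation}
Its proof addresses the direction ``$\ge$''. The other direction comes from a preceding remark, given without proof, that $\Fdom\subseteq\F$. Under that premise, Theorem~\ref{thm:main}(a) already yields \eqref{eq:printed}. The premise, however, does not always hold.

\begin{example}
\label{ex:counter}
Let $m=3$, and take five items with response sets $(3,0)$, $(3,0)$, $(2,1)$, $(2,1)$, $(1,2)$. Under a reasonable mapping, the items mapped to $0$ average at most $3/2$ responses of ``1''. Up to exchanging identical items, this leaves only the first three rows of Table~\ref{tab:counter}. The fourth row is $f^1$, which is dominance-consistent, is not reasonable, and is strictly more likely than all three. Hence \eqref{eq:printed} fails. Discarding the unreasonable members of $\Fdom$ does not restore it, because the third row beats the first two.
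\end{example}

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|c|c|}
\hline
Items mapped to $0$ & $e_0$ & $e_1$ & $\Pr(M|f)$ & In $\F$ & In $\Fdom$\\ \hline\hline
none & $0$ & $4/15$ & $11^{11}4^4/15^{15}\approx1.67\times10^{-4}$ & yes & yes\\ \hline
$(1,2)$ & $1/3$ & $1/6$ & $(4/27)\,5^{10}/6^{12}\approx6.65\times10^{-4}$ & yes & yes\\ \hline
$(1,2),(2,1)$ & $1/2$ & $1/9$ & $(1/64)\,8^8/9^9\approx6.77\times10^{-4}$ & yes & no\\ \hline
$(1,2),(2,1),(2,1)$ & $5/9$ & $0$ & $5^54^4/9^9\approx2.06\times10^{-3}$ & no & yes\\ \hline
\end{tabular}
\caption{Mappings for Example~\ref{ex:counter}}
\label{tab:counter}
\end{table}

The algorithm is unharmed, since by \eqref{eq:main} its output is always a global optimum. That output also decides whether \eqref{eq:printed} holds, and a weaker notion of ``better than random'' makes the equality hold always.

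\begin{proposition}[Scope of the equality]
Let $M$ be any response set.
\begin{enumerate}
\item[(a)] Equality \eqref{eq:printed} holds if and only if some most likely member of $\Fdom$ is reasonable.
\item[(b)] Equality \eqref{eq:printed} holds if $\F$ is replaced by the set of mappings whose rates $\Params(f,M)$ satisfy $e_0+e_1\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The ``if'' direction follows from \eqref{eq:main}. Conversely, suppose \eqref{eq:printed} holds, and let $f$ be a most likely reasonable mapping. Then both inequalities in \eqref{eq:chain} are tight, so $f^c$ is a most likely member of $\Fdom$. By the equality case of Lemma~\ref{lem:params}, each rate of $f^c$ either equals the corresponding rate of $f$ or is $0$ by convention. So $f^c$ is reasonable.

(b) By \eqref{eq:main}, it is enough that the new set contains every $f^c$. If $f^c$ is constant, one of its rates is $0$. Otherwise, each item mapped to $1$ has more ``1'' responses than each item mapped to $0$, and averaging gives $1-e_1>e_0$.
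\end{proof}

\section{Extensions}
\label{sec:ext}

Two variants of the problem need no new idea.

\subsection{Restricted error rates}

One may prefer to impose ``better than random'' on the parameters, by maximizing $\Pr(M|f,e_0,e_1)$ over all mappings and all $e_0,e_1\le1/2$. The first inequality in \eqref{eq:chain} holds for any mapping and any such rates, and it leaves the rates unchanged. So this maximum is also attained at some $f^c$.

\subsection{Variable number of responses}

Suppose an item may receive any number $x$ of ``1'' responses and any number $y$ of ``0'' responses. Following~\cite{DPW}, call a mapping dominance-consistent if it is a function of $(x,y)$ that is nondecreasing in $x$ and nonincreasing in $y$. Some such mapping is again most likely among all mappings.

To see this, repeat the proof of Theorem~\ref{thm:main}(b) with the exponents $x,y$ in place of $m-j,j$. When $e_0=1-e_1$, a constant mapping serves. Otherwise, the rescaled $A$ is nondecreasing in $x$ and nonincreasing in $y$, and the rescaled $B$ does the opposite. The mapping that assigns $1$ exactly where $A\ge B$ is therefore dominance-consistent. It satisfies \eqref{eq:chain}, because Lemma~\ref{lem:params} does not use equal numbers of responses.

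\section{Conclusions}

The optimality of the cut-point algorithm comes down to the fact that a falling sequence and a rising sequence cross at most once. This gives the guarantee of~\cite{DPW} in one reassignment, and after a rescaling it gives the guarantee against all mappings. The printed equality with the best reasonable mapping holds exactly when some optimal cut is itself reasonable. We have treated only filtering. The corresponding claim for ratings with three or more values is made informally in~\cite{DPW}, and we do not address it.

\end{document}
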